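# A Tight Approximation Threshold for Pass-Efficient Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric facility location when the $n$ points and their opening costs arrive in a stream, and distances can be evaluated only between points held in memory. Distances and costs are integers of size at most $\Delta$, and $\tilde O$ hides factors polynomial in $\log(n\Delta/\epsilon)$. Let $\alpha_*\approx1.463$ be the solution of $\alpha=1+2e^{-\alpha}$.

Our main result is a randomized polynomial-time algorithm that, given an upper bound $k$ on the number of facilities in some optimum solution, computes an $(\alpha_*+\epsilon)$-approximation in $O(1/\epsilon^2)$ passes and $\tilde O(k/\epsilon^3)$ bits of memory. Its last step uses the recent offline rounding of Hajiaghayi, Mahdian and Mirrokni. An earlier algorithm of Chang has ratio $O(\ell)$ with $3(\ell-1)$ passes and $\tilde O(k^*n^{2/\ell})$ bits, where $k^*$ is the number of facilities it opens. If no bound $k$ is given, we keep our ratio and $O(1/\epsilon^2)$ passes with $\tilde O(k^*/\epsilon^5)$ bits, where $k^*$ includes cheap facilities that we add to the output.

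We also prove that the constant $\alpha_*$ is optimal. For fixed $\epsilon>0$ and non-uniform opening costs, every $\ell$ pass algorithm with ratio $\alpha_*-\epsilon$ needs $\Omega(n/\ell)$ bits. This holds even with unlimited time, and even when the optimum opens a constant number of facilities.

## 1 Introduction

A data set that does not fit in main memory is best read sequentially, and only a few times. The pass-efficient model therefore charges an algorithm for two resources: the passes it makes over a read-only input, and its working memory. We ask what approximation ratio can be achieved for facility location when both are small.

An instance is a metric space $(X,d)$ on $n$ points, with an opening cost $f_i$ for each $i\in X$. For a nonempty set $S\subseteq X$, let

$$\mathrm{service}(S)=\sum_{x\in X}d(x,S),\qquad \mathrm{cost}(S)=\sum_{i\in S}f_i+\mathrm{service}(S).$$

We write $\mathrm{OPT}$ for the minimum cost and $\mathrm{OPT}_k$ for the minimum over sets of at most $k$ points. We write $k_{\mathrm{OPT}}$ for the smallest size of an optimum solution.

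Chang [5] showed that $\ell$ passes require $\Omega(n/\ell)$ bits on instances whose solutions have many facilities, so the memory bound must depend on the size of a solution. He gave a $3(\ell-1)$ pass algorithm with ratio $O(\ell)$ and memory $\tilde O(k^*n^{2/\ell})$, where $k^*$ is the size of its output. He asked whether the memory can be reduced, and whether $k^*$ can be replaced by $k_{\mathrm{OPT}}$. We address both questions, and we determine the best ratio attainable in small space.

**The model.** The stream lists the points with their opening costs, in arbitrary order. The algorithm knows $n\ge3$ and a bound $\Delta$. Distances between distinct points are integers in $[1,\Delta]$, and costs are integers in $[0,\Delta]$. A point occupies $\mathrm{polylog}(n\Delta)$ bits, and the distance between two points in memory can be evaluated. All working memory counts, including memory used after the last pass. We ignore the trivial case in which the benchmark cost is zero, which occurs only when all points are free and all may be opened.

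### 1.1 Our Results and Techniques

Sampling reduces the clients to $\tilde O(k)$ weighted points. The obstacle to a sharp ratio is that $n$ candidate facilities remain, and they cannot be stored. We find a small set of candidates that supports a nearly optimal *fractional* solution, in a number of passes independent of $n$.

First we give each sampled client a penalty, which lets us truncate its connection cost. The penalties sum to a constant multiple of the optimum. It is then enough to solve a fractional covering problem to within an additive $\epsilon$ fraction of the total penalty.

We solve that problem by an auction. Each element has a price. A facility is bought while the prices of the elements it covers exceed its cost, and each purchase lowers those prices. Between passes the prices rise again. Since prices only fall within a pass, every pass ends with a certificate that holds for all facilities, including the discarded ones. A quadratic potential charges the purchases to these certificates. Finally we repair the fractional solution and round it in memory.

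#### 1.1.1 Summary of Results

All our algorithms run in polynomial time and succeed with probability at least $1-1/n$. Throughout, $M$ is a positive integer and $\epsilon=1/M$.

1. In Section 2 we give an algorithm that takes $k$ as input and finds a solution of cost at most $(\alpha_*+O(\epsilon))\mathrm{OPT}_k$. It uses $M^2+4$ passes and $\tilde O(M^3k)$ bits. For $k\ge k_{\mathrm{OPT}}$ this is an $(\alpha_*+O(\epsilon))$-approximation.

2. In Section 3 no bound $k$ is given. We obtain the same ratio in $M^2+5$ passes and $\tilde O(M^5k^*)$ bits, where the output is padded with cheap facilities. Alternatively, we obtain an absolute constant ratio in $4\ell+5$ passes and $\tilde O(k_{\mathrm{OPT}}n^{1/\ell})$ bits, for $\ell\le\log_2n$.

3. In Section 4 we show that any fixed ratio below $\alpha_*$ requires $\Omega(n/\ell)$ bits in $\ell$ passes. The hard instances have non-uniform costs and $k_{\mathrm{OPT}}$ bounded by a constant.

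### 1.2 Related Work

Offline, Guha and Khuller [12] proved conditional hardness at $\alpha_*$, and Li [17] obtained ratio $1.488$. A recent result of OpenAI [21], built on the iterative rounding of Byrka et al. [3], implies ratio $\alpha_*+\epsilon$. Hajiaghayi, Mahdian and Mirrokni [13] attain $\alpha_*$ against the standard linear program. We use their rounding and claim no new offline ratio. Earlier, Cohen-Addad et al. [8] reached $\alpha_*+\epsilon$ by enumerating a number of guesses exponential in $k$.

In streams, Fotakis [10] gave a one pass constant-factor algorithm that stores only its open facilities. It works in the online setting, where candidate sites and their costs remain available instead of being read from the stream. Czumaj et al. [9] estimate the optimum cost for Euclidean instances with uniform opening costs. For streamed candidates in general metrics, Goyal, Jaiswal and Kumar [11] obtain ratio $3+\epsilon$ for constrained $k$-median problems in a constant number of passes. The streaming fractional set cover algorithm of Indyk et al. [15] uses memory at least linear in the number of sets, which here would be $n$. We know of no earlier streaming algorithm with ratio $\alpha_*+\epsilon$ in our model.

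Several of our ingredients are known, and we prove the versions we need.

- The first pass follows Meyerson [20] and Charikar, O'Callaghan and Panigrahy [6]. The client sample is a version of Chen's ring sampling [7].
- The radii are those of Mettu and Plaxton [19]. Their use as penalties, with a repair that does not increase the objective, appears in the offline solver of [13]. Badoiu et al. [2] estimate the optimum by sampling such radii, as we do in Section 3.
- Our auction is a covering analogue of the multiple pass matching algorithms of Kapralov [16] and of Assadi, Liu and Tarjan [1].
- Our lower bound combines McGregor and Vu's construction for maximum coverage [18] with the reduction of [12].

### 1.3 Review of the rounding of Hajiaghayi, Mahdian and Mirrokni

For facilities $i$ with costs $g_i$ and clients $j$ with weights $w_j$, the standard linear program is

$$\min\ \sum_i g_iy_i+\sum_{i,j}w_jd(i,j)x_{ij}\quad\text{subject to}\quad \sum_i x_{ij}=1,\quad 0\le x_{ij}\le y_i\le1 .$$

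**Fact A** ([13, Theorem 1.1]). *Every rational metric instance with unit weights, in which clients may share locations, has a solution of cost at most $\alpha_*$ times the value of this program.*

Scaling the objective and duplicating clients extends Fact A to rational weights. This suffices for all our pass, memory and approximation bounds. For polynomial time within the same memory, we also need the following description of one rounding step. It is used only in Section 2.3.

Fix a feasible $(x,y)$ whose facilities are distinct points with $y_i>0$. The process keeps a set $O$ of open facilities, initially empty, and values $z_i$, initially $y_i$. Let $Y=\sum_i z_i$, and call $i$ *live* if $z_i>0$. Client $j$ keeps a prefix $S_j$, in order of distance, of the live facilities with $x_{ij}>0$. Initially $S_j$ contains all of them. With $R_j=\max\{d(i,j):x_{ij}>0\}$, put

$$s_j=\sum_{i\in S_j}\frac{x_{ij}z_i}{y_i},\qquad V_j=\sum_{i\in S_j}\frac{x_{ij}z_i}{y_i}\,d(i,j),\qquad b_j=\min\{5R_j,d(j,O)\}.$$

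Let $A(v)=1+2\int_0^1(1-e^{-tv})\,dt$. On $[0,1]$ we have $A\ge1$, $\frac12<A'\le1$ and $-1\le A''\le0$. Also $A(1)=1+2/e$. For $v\in[0,1]$ define

$$a(v,s)=A(v)+A'(v)(s-v),\qquad \phi_j(v)=a(v,s_j)V_j+(1-s_j)b_j .$$

A step requires $Y\ge1$. It uses parameters $v\in[0,1]$ and $\theta\in(0,\frac12]$ with $0\le A'(v)/2-\theta\le\delta$. For live $h$ and $i$ with $z_i<1$, set

$$q_{hi}=\min\{1,(1-d(i,h)/r)^+/\theta\},$$

where $r>0$ is the least value for which $\sum_hz_hq_{hi}=1$. If $z_i=1$, set $q_{ii}=1$ and $q_{hi}=0$ for $h\neq i$. The step opens $h$ with probability $z_h/Y$ and multiplies every $z_i$ by $1-q_{hi}$. It then shortens each $S_j$ to the prefix that minimizes $\phi_j(v)$.

**Fact B** ([13, equations (10) and (23), Corollary 3.6, Lemma 3.1]).

1. *A step preserves $\sum_{i\in O}g_i+\sum_ig_iz_i$ in expectation.*
2. *From any state with $Y\ge1$, the expected change of $\phi_j(v)$ in a step is at most $\big(vA''(v)(s_j-v)+2\delta\big)V_j/Y$.*
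3. *If each $z_i$ is altered only in steps with $q_{hi}>0$, then $b_j=d(j,O)$ for all $j$ once $Y<1$.*

## 2 The Algorithm: Auction-FL

**Theorem 1.** *Given integers $1\le k\le n$ and $M\ge1$, algorithm **Auction-FL** makes $M^2+4$ passes. With probability at least $1-1/n$, it uses $\tilde O(M^3k)$ bits of memory and time polynomial in $n$, $M$ and $\log\Delta$, and it outputs a solution of cost at most $(\alpha_*+O(1/M))\mathrm{OPT}_k$.*

**Remark.** The output may contain more than $k$ facilities. The parameter $k$ determines the memory and the benchmark.

The algorithm uses three subroutines, analyzed in Sections 2.1–2.3. **One-Pass Centers** finds a coarse clustering $Z$ and a scale $L$ with $\mathrm{service}(Z)\le48L$. **Auction** solves a fractional covering problem. **Round** produces the integral solution. For a vector $y\ge0$ indexed by $X$, write $y(j,t)=\sum_{i:\,d(i,j)\le t}y_i$.

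**Algorithm Auction-FL.**

1. *(One pass.)* Run **One-Pass Centers** with the constant function $K\equiv k$, obtaining $Z$ and $L$.

2. *(Two passes.)* Partition $X$ into blocks. Each point of $Z$ forms a block $B$ by itself, with $\Delta_B=0$. Group the other points $x$ by their nearest center $z\in Z$, breaking ties by a fixed rule, and by the integer $h$ with $2^{h-1}<d(x,z)\le2^h$. Such a block has $\Delta_B=2^{h+1}$.

   Compute the block sizes in one pass. Let $m=\lceil120M^2k\ln n\rceil$, and let $m_B$ be the least power of two that is at least $\max\{1,m|B|\Delta_B/L\}$. In the next pass, draw $m_B$ independent uniform samples from each block $B$, each with weight $w_j=|B|/m_B$. Call the list of samples $D$.

3. *(One pass.)* For each arriving point $i$, put $g_i=f_i+\epsilon L/k$. Let $r_i$ be the least number $2^h$, $h\in\mathbb Z$, with
$$\sum_{j\in D}w_j(r_i-d(i,j))^+\ge g_i .$$
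For each $j\in D$, maintain $\rho_j=\min_i\max\{r_i,d(i,j)\}$ and a minimizer $i(j)$.

4. *($M^2$ passes.)* Run **Auction** on the elements $E=D\times\{0,\dots,M-1\}$, with weights $u_{(j,h)}=3w_j\rho_j/M$. Point $i$ has cost $g_i$ and covers $E_i=\{(j,h):d(i,j)\le3h\rho_j/M\}$. Call the result $y$.

5. Process the clients $j\in D$ in nondecreasing order of $\rho_j$, adding $(1-y(j,3\rho_j))^+$ to $y_{i(j)}$. Then replace each $y_i$ by $\min\{y_i,1\}$.

6. Output the result of **Round** on $y$.

We first bound the cost (Lemma 5) and then the memory (Lemma 6). These bounds hold for any $Z$ and $L$ with $\mathrm{service}(Z)\le48L$, which will be useful in Section 3.

**Definition 1.** For nonempty $S\subseteq X$ and for $y\ge0$, let

$$G(S)=\sum_{i\in S}g_i+\sum_{j\in D}w_jd(j,S),\qquad \Phi(y)=\sum_ig_iy_i+\sum_{j\in D}w_j\int_0^{3\rho_j}(1-y(j,t))^+\,dt .$$

Let $W=3\sum_jw_j\rho_j$.

The surcharge $\epsilon L/k$ in $g_i$ pays for the sampling error, so we need not restrict the size of the output.

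**Lemma 2.** *For every fixed 1-Lipschitz function $\psi:X\to\mathbb R$ and every $\tau>0$,*

$$\Pr\Big[\Big|\sum_{j\in D}w_j\psi(j)-\sum_{x\in X}\psi(x)\Big|>\tau L\Big]\le2e^{-\tau^2m/96}.$$

*With probability at least $1-4n^{-4}$, all nonempty $S$ satisfy $\mathrm{cost}(S)\le G(S)+\epsilon L$, and all nonempty $F$ with $|F|\le k$ satisfy $G(F)\le\mathrm{cost}(F)+3\epsilon L$.*

**Proof.** A block $B$ has diameter at most $\Delta_B$, and $\Delta_B\le4d(x,Z)$ for every $x\in B$. Hence $\sum_B|B|\Delta_B\le192L$.

The estimator is unbiased. A sample from $B$ contributes a term lying in an interval of length $|B|\Delta_B/m_B\le L/m$. The squares of these lengths sum to at most $(L/m)\sum_B|B|\Delta_B\le192L^2/m$. Hoeffding's inequality gives the first claim.

Now take $\psi=d(\cdot,S)$ with $|S|=s$, and take $\tau=\epsilon(1+s/k)$. Then $\tau^2\ge4\epsilon^2s/k$, so the failure probability is at most $2n^{-5s}$. There are at most $n^s$ sets of size $s$. Thus, with probability at least $1-4n^{-4}$, every $S$ satisfies

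$$\Big|\sum_jw_jd(j,S)-\mathrm{service}(S)\Big|\le\epsilon L+\frac{\epsilon L}{k}|S| .$$

Both remaining claims follow from the definition of $g_i$. □

**Lemma 3.** *For every nonempty $F\subseteq X$, we have $W\le6G(F)$.*

**Proof.** If $i$ is the facility of $F$ nearest to $j$, then

$$\rho_j/2\le\max\{r_i/2,d(i,j)\}=d(i,j)+(r_i/2-d(i,j))^+ .$$

By the minimality of $r_i$, we have $\sum_jw_j(r_i/2-d(i,j))^+<g_i$. Multiplying the displayed bound by $w_j$ and summing gives $\sum_jw_j\rho_j/2\le G(F)$. □

**Lemma 4.** *After Step 5, the coordinates of $y$ are multiples of $1/M^2$. Assigning each client to its nearest unit of $y$ gives a feasible solution of the linear program, with value $\Phi(y)$. Moreover, $\Phi(y)\le(1+24\epsilon)G(F)$ for every nonempty $F$ with $|F|\le k$.*

**Proof.** The covering problem of Step 4 has total element weight $W$. Its objective is

$$\Gamma(y)=\sum_ig_iy_i+\sum_{e\in E}u_e\Big(1-\sum_{i:\,e\in E_i}y_i\Big)^+ .$$

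This is $\Phi$ with each integral replaced by its left Riemann sum. The integrands are nonincreasing and take values in $[0,1]$, so $\Phi\le\Gamma\le\Phi+\epsilon W$. Also $\Phi(\mathbf 1_F)\le G(F)$. By Lemma 8 below and Lemma 3, the vector returned in Step 4 satisfies

$$\Phi(y)\le\Gamma(y)\le\Gamma(\mathbf 1_F)+3\epsilon W\le G(F)+4\epsilon W\le(1+24\epsilon)G(F).$$

Since $d(i(j),j)\le\rho_j$, we have $y(j,3\rho_j)\ge1$ as soon as $j$ has been processed in Step 5.

**Claim.** Step 5 does not increase $\Phi$.

**Proof of Claim.** Let $i=i(j)$, and raise $y_i$ continuously while $y(j,3\rho_j)<1$. Consider any $j'\in D$ with $d(i,j')<r_i$. Since $r_i\le\rho_j$, we have $d(j,j')\le2\rho_j$. Hence

$$y(j',\rho_j)\le y(j,3\rho_j)<1 .$$

Suppose that $3\rho_{j'}\le\rho_j$. Then $j'$ was processed earlier, so $y(j',\rho_j)\ge1$, a contradiction. Thus $3\rho_{j'}>\rho_j\ge r_i$.

It follows that the integrand of $j'$ decreases at unit rate on the whole interval $[d(i,j'),r_i]$. The weighted integrals together decrease at rate at least $\sum_{j'}w_{j'}(r_i-d(i,j'))^+\ge g_i$, which covers the rise in opening cost. Capping coordinates at 1 changes no integrand and does not increase the opening cost. □

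At the end $y(j,3\rho_j)\ge1$ for every $j$. The nearest-unit assignment is therefore feasible, and client $j$ pays $\int_0^\infty(1-y(j,t))^+dt$, which equals its integral in $\Phi$. Finally, **Auction** returns multiples of $1/M^2$, and Step 5 preserves this property. □

**Lemma 5.** *With probability at least $1-5n^{-4}$, the output $S$ of Steps 2–6 satisfies*

$$\mathrm{cost}(S)\le(\alpha_*+O(\epsilon))\,\mathrm{cost}(F)+O(\epsilon L)$$

*for every nonempty $F$ with $|F|\le k$.*

**Proof.** By Lemma 9 below, $G(S)\le(\alpha_*+O(\epsilon))\Phi(y)$ with probability at least $1-n^{-4}$. Combining this with Lemmas 2 and 4 gives

$$\mathrm{cost}(S)\le G(S)+\epsilon L\le(\alpha_*+O(\epsilon))(1+24\epsilon)(\mathrm{cost}(F)+3\epsilon L)+\epsilon L. \qquad\square$$

**Lemma 6.** *If $k$ and $L$ are at most polynomial in $n\Delta$, then Steps 2–6 take polynomial time and $\tilde O(M^3k+M|Z|)$ bits.*

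**Proof.** There are $O(|Z|\log(2\Delta))$ blocks. Since $\sum_B|B|\Delta_B\le192L$, we have $|D|\le384m+O(|Z|\log(2\Delta))$. The samples can be collected by choosing their ranks within the blocks before the pass.

Step 4 stores $M|D|$ counters and, by Lemma 8, at most $2M^3k$ facilities. Step 5 adds at most $|D|$ facilities. The weights $w_j$ and radii $r_i$ are dyadic rationals. So all numbers in Steps 2–5 have $O(\log(n\Delta M))$ bits over a common denominator. Distances and the sets $E_i$ are recomputed when needed. Step 6 is covered by Lemma 9. □

**Proof of Theorem 1.** Let $F$ attain $\mathrm{OPT}_k$, and let $L_0$ be the least power of two that is at least $\mathrm{OPT}_k$. By Lemma 7 below, with probability at least $1-2n^{-4}$ we have $L\le L_0\le2\mathrm{OPT}_k$ and $|Z|=\tilde O(k)$. Now apply Lemmas 5 and 6. The total failure probability is at most $7n^{-4}\le1/n$. □

### 2.1 Coarse clustering in one pass

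The subroutine takes a nondecreasing function $K$ from positive integers to positive integers.

**Algorithm One-Pass Centers.** Read the stream in consecutive phases, with scales $L=1,2,4,\dots$.

1. At the start of a phase, set $Z_L=\emptyset$ and $\kappa=K(L)(1+\lceil\log_2n\rceil)$.
2. Add an arriving point $x$ to $Z_L$ with probability $p_x=\min\{1,\kappa\,d(x,Z_L)/L\}$, where $p_x=1$ if $Z_L$ is empty. If $x$ is not added, pay $d(x,Z_L)$.
3. End the phase when $|Z_L|\ge11\kappa$ or the payments of the phase reach $23L$.

Return the union $Z$ of the sets $Z_L$, and the last scale $L$ at which a point was read.

**Lemma 7.** *The output satisfies $\mathrm{service}(Z)\le48L$ and $|Z|=O(K(L)\log n\log(2L))$. Suppose that $L_0\ge1$ is a power of two, and that some set $F$ of at most $K(L_0)$ points has $\mathrm{service}(F)\le L_0$. Then $L\le L_0$ with probability at least $1-2n^{-4}$.*

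**Proof.** A single payment at scale $L$ is less than $L/\kappa$, so a phase pays less than $24L$. Summing over the scales gives the service bound. The size bound is immediate from the stopping rule.

Condition on the start of the phase with $L=L_0$, and let it run to the end of the stream without the stopping rule. Group the points by their nearest center in $F$, and by which of the intervals

$$[0,L/n],\ (L/n,2L/n],\ (2L/n,4L/n],\ \dots$$

contains $d(x,F)$. There are at most $\kappa$ groups. Call $x$ *late* if a point of its group is already in $Z_L$ when $x$ arrives. A late point has $d(x,Z_L)\le3d(x,F)+L/n$. Hence $\sum_{x\text{ late}}p_x\le4\kappa$. At most $\kappa$ points that are not late are added.

Let $\xi_x$ indicate that $x$ is added. Both

$$\exp\Big(\sum_{x\text{ late}}\big(\xi_x-(e-1)p_x\big)\Big)\quad\text{and}\quad\exp\Big(\sum_x\big((1-1/e)p_x-\xi_x\big)\Big)$$

are supermartingales starting at 1. So both final exponents are at most $3\kappa$, except with probability $2e^{-3\kappa}\le2n^{-4}$.

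The first bound gives $|Z_L|\le\kappa+4(e-1)\kappa+3\kappa<11\kappa$. The second then gives $\sum_xp_x\le14\kappa/(1-1/e)<23\kappa$. The payments total at most $(L/\kappa)\sum_xp_x<23L$. Thus the stopping rule is never triggered. □

### 2.2 Fractional covering by an auction

The input is a stored set $E$ of elements with nonnegative weights $u_e$ of total $W>0$, and a stream of sets $E_i\subseteq E$ with costs $g_i\ge0$. Write $y(e)=\sum_{i:\,e\in E_i}y_i$. The objective is

$$\Gamma(y)=\sum_ig_iy_i+\sum_eu_e(1-y(e))^+ .$$

**Algorithm Auction.** Let $T=M^2$ and $\mu=W/(Mk)$. Each element has a level $\lambda_e\in\{0,\dots,M\}$, initially $M$. Its price is $p_e=\lambda_e/M$. In each of $T$ passes, do the following.

1. When $E_i$ arrives, repeat the following while $\sum_{e\in E_i}u_ep_e>g_i+\mu$: buy a copy of $E_i$, and lower by one the level of each $e\in E_i$ whose level is positive.
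2. At the end of the pass, raise by one every level that is below $M$.

Return the vector $y$ in which $y_i$ is the number of copies of $E_i$ bought, divided by $T$.

**Lemma 8.** ***Auction** buys at most $2M^3k$ copies. For every collection $F$ of at most $k$ sets, its output satisfies $\Gamma(y)\le\Gamma(\mathbf 1_F)+3W/M$.*

**Proof.** Let $p^t$ be the prices at the end of pass $t$, before the raise. Prices only fall during a pass, so $\sum_{e\in E_i}u_ep^t_e\le g_i+\mu$ for every $i$. Prices are also at most 1. Splitting the elements according to whether $F$ covers them gives

$$\sum_eu_ep^t_e\le\Gamma(\mathbf 1_F)+k\mu=\Gamma(\mathbf 1_F)+W/M. \tag{1}$$

Consider the potential

$$\Psi=\sum_eu_e\frac{\lambda_e(\lambda_e+1)}{2M}.$$

It is nonnegative and initially at most $MW$. Buying a copy of $E_i$ lowers it by exactly $\sum_{e\in E_i}u_ep_e$, which exceeds $g_i+\mu$. Raising $e$ after pass $t$ increases it by $u_e(p_e^t+1/M)\le u_e$. Therefore

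$$T\sum_i(g_i+\mu)y_i\le MW+\sum_{t=1}^T\ \sum_{e:\,p^t_e<1}u_e\big(p^t_e+1/M\big). \tag{2}$$

The right side is at most $2TW$. So the number of copies is at most $2TW/\mu=2M^3k$.

A level starts at $M$ and never exceeds $M$. Hence $e$ is raised no more often than it is lowered, which is at most $Ty(e)$ times. It is raised exactly in the passes with $p^t_e<1$. Consequently

$$T(1-y(e))^+\le|\{t:p^t_e=1\}|. \tag{3}$$

Multiply (3) by $u_e$, sum over $e$, and add (2). This gives

$$T\,\Gamma(y)\le MW+TW/M+\sum_{t=1}^T\sum_eu_ep^t_e .$$

Divide by $T=M^2$ and apply (1). □

### 2.3 Rounding in small space

Let $P$ be the support of $y$ after Step 5, and let $N=|P|$. By Fact A and Lemma 4, some $S\subseteq P$ has $G(S)\le\alpha_*\Phi(y)$. Exhaustive search finds it in $\tilde O(N+|D|)$ bits. To obtain polynomial time, we run the process of Section 1.3 with client weights and limited precision. We then apply random augmentation, as in [13].

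Let $x$ be the nearest-unit assignment, and put

$$C_j=\sum_ix_{ij}d(i,j),\qquad C=\sum_jw_jC_j,\qquad \delta=\frac1{4M^3N^2}.$$

**Algorithm Round.** Repeat the following trial $\lceil8M\ln n\rceil$ times, and return the outcome with the least value of $G$.

1. While $Y\ge1$, do the following. Let $v$ be the multiple of $\delta$ nearest to
$$\bar s=\frac{\sum_jw_jV_js_j}{\sum_jw_jV_j},$$
taking $v=1$ if the denominator is zero. Perform one step, using approximations of $A(v)$ and $A'(v)$ within $\delta$ to compare prefixes. Round every $z_i$ down to a multiple of $\delta$.
2. Open at most one more facility, choosing $i$ with probability $z_i$.
3. Independently open each $i\in P$ with probability $\gamma y_i$, where $\gamma=\alpha_*-1$.

Replacing $\gamma$ by a rational in $[0,1]$ within $\epsilon$ of it affects only the $O(\epsilon)$ terms below.

**Lemma 9.** ***Round** takes polynomial time and $\tilde O(N+|D|+M^2)$ bits. With probability at least $1-n^{-4}$, it returns a set $S$ with $G(S)\le(\alpha_*+O(\epsilon))\Phi(y)$.*

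**Proof.** Every positive $x_{ij}$ is at least $1/M^2$, so $b_j\le5R_j\le5M^2C_j$. Also $V_j\le C_j$. We track $\sum_jw_j\phi_j(v)$, which starts at $(1+2/e)C$. One iteration changes it in four ways.

- The exact step increases it by at most $3\delta C$ in expectation. This follows from Fact B(2), because $|\sum_jw_jV_j(s_j-v)|\le\delta C$.
- Comparing prefixes approximately costs $O(\delta C)$.
- Rounding down does not increase $a(v,s_j)V_j$, and it lowers $s_j$ by at most $N\delta$. So it costs at most $5M^2N\delta C$.
- Choosing the next parameter $v'$ costs at most $\delta C$. Indeed, $\sum_jw_ja(v,s_j)V_j=a(v,\bar s)\sum_jw_jV_j$, and the bounds on $A''$ give $a(v',\bar s)\le A(\bar s)+\delta\le a(v,\bar s)+\delta$ for the new mean $\bar s$.

There are at most $N$ iterations. The expected final value is therefore at most $(1+2/e+O(\epsilon))C$.

The values $z_i$ start as multiples of $\delta$, so rounding down alters only those with $q_{hi}>0$. Fact B(3) thus applies. After Step 2, the expected distance of $j$ is at most $V_j+(1-s_j)b_j$. This is at most $\phi_j(v)$, since $a(v,s_j)\ge A(s_j)\ge1$. By Fact B(1), the expected opening cost at this point is at most $\sum_ig_iy_i$.

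Step 3 adds at most $\gamma\sum_ig_iy_i$ in expectation. The probability that it opens nothing within distance $t$ of $j$ is at most

$$e^{-\gamma y(j,t)}\le e^{-\gamma}+(1-e^{-\gamma})(1-y(j,t))^+,$$

by convexity. If $j$ is at distance $d_j$ before Step 3, integrating over $[0,d_j]$ bounds its new expected distance by $e^{-\gamma}d_j+(1-e^{-\gamma})C_j$. Hence

$$\mathbb E\,G(S)\le(1+\gamma)\sum_ig_iy_i+\big(1+2e^{-1-\gamma}+O(\epsilon)\big)C\le(\alpha_*+O(\epsilon))\Phi(y).$$

By Markov's inequality, a trial is within a factor $1+\epsilon$ of this bound with probability at least $\epsilon/2$. The repetitions give the stated probability.

For the memory bound, we store $y$, $z$, $O$ and the endpoint of each prefix. The values $x_{ij}$ are recomputed for one client at a time, and the values $q_{hi}$ for one facility $i$ at a time. The equation defining $r$ is piecewise linear in $1/r$, so its solution is a short rational. The values of $A$ and $A'$ are approximated by their power series. Each ratio $x_{ij}/y_i$ has denominator at most $M^2$, so the two sums defining $\bar s$ need only $\tilde O(M^2)$ bits. □

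## 3 Facility Location without a Bound on $k$

Let $\nu(c)$ be the largest number of points whose opening costs sum to at most $c$.

**Theorem 10.** *There are polynomial-time algorithms that receive no bound on the number of facilities and have the following guarantees with probability at least $1-1/n$.*

*(a) For every integer $M\ge1$, the first makes $M^2+5$ passes and has ratio $\alpha_*+O(1/M)$. It uses $\tilde O(M^5\min\{k^*,\nu(\mathrm{OPT})\})$ bits, where $k^*$ is the size of its output.*

*(b) For every integer $1\le\ell\le\log_2n$, the second makes at most $4\ell+5$ passes and has a constant ratio independent of $\ell$. It uses $\tilde O(k_{\mathrm{OPT}}n^{1/\ell})$ bits.*

**Remark.** Part (a) has the form of Chang's theorem. With $M=1$ it gives a constant ratio in six passes, without the factor $n^{2/\ell}$. Its bound in terms of $k^*$ is obtained by adding cheap facilities to the output, so the two algorithms' values of $k^*$ need not agree. The bound in terms of $\nu(\mathrm{OPT})$ and the bound in part (b) depend only on the instance.

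Both parts use a pruning bound. Given a solution $F$, keep only the facility nearest to each $z\in Z$, and call the result $F'$. If $z$ is the center nearest to $x$, then

$$d(x,F')\le d(x,z)+d(z,F)\le2d(x,Z)+d(x,F).$$

Thus $\mathrm{service}(Z)\le48L$ implies

$$\mathrm{OPT}_{|Z|}\le\mathrm{OPT}+96L. \tag{4}$$

**Proof of Theorem 10(a).** In one pass, build a histogram of the opening costs, rounding positive costs down to powers of two. It determines a nondecreasing function $K$ with

$$\max\{1,\nu(c)\}\le K(c)\le\max\{1,\nu(2c)\}.$$

Run **One-Pass Centers** with this $K$. An optimum solution has at most $K(c)$ facilities for every $c\ge\mathrm{OPT}$. So Lemma 7 gives $L\le2\mathrm{OPT}$, except with probability $2n^{-4}$.

Set $k=\max\{K(ML),|Z|\}$. If $\mathrm{OPT}\le ML$, then $k\ge k_{\mathrm{OPT}}$. Otherwise, (4) gives $\mathrm{OPT}_k\le(1+96\epsilon)\mathrm{OPT}$. Run Steps 2–6 of **Auction-FL** with these $k$, $Z$ and $L$. Lemma 5 gives the ratio. Lemmas 6 and 7 give memory $\tilde O(M^3K(ML))$.

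Let $\nu_0=\nu(L/M)$. Any $\nu_0+1$ points cost more than $L/M$ in total, so

$$K(ML)\le2M^2(\nu_0+1).$$

The memory is therefore $\tilde O(M^5(\nu_0+1))$. The same grouping argument gives $\nu_0\le\nu(2\mathrm{OPT})\le2\nu(\mathrm{OPT})+1$.

Finally, retain the $k$ cheapest points during one of the later passes. Since $\nu_0\le k$, we can add the $\nu_0$ cheapest points to the output. This costs at most $L/M\le2\epsilon\,\mathrm{OPT}$, and it ensures $k^*\ge\max\{1,\nu_0\}$. □

**Proof of Theorem 10(b).** For $x\in X$, let $\sigma(x)$ be the least $t\ge0$ for which some point $i$ satisfies

$$d(i,x)\le t\quad\text{and}\quad\sum_{x'\in X}(t-d(x,x'))^+\ge f_i .$$

The condition is monotone in $t$. If $t$ works for $x$, then $t+d(x,x'')$ works for $x''$, so $\sigma$ is 1-Lipschitz. By integrality, $\sigma(x)\in\{0\}\cup[1,\Delta]$. For a stored point $x$, one pass can test all $t\in\{0,1,2,4,\dots\}$ up to $2\Delta$. This yields $\tilde\sigma(x)\in[\sigma(x),2\sigma(x)]$.

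Let $\Sigma=\sum_x\sigma(x)$, and let $F^*$ be an optimum solution of size $k_{\mathrm{OPT}}$.

**Claim.** $\mathrm{service}(F^*)/3\le\Sigma\le2\mathrm{OPT}$.

**Proof of Claim.** Let $X_i$ be the cluster of $i\in F^*$, and let $c_i=f_i+\sum_{x'\in X_i}d(i,x')$. For $x\in X_i$, the value $t=d(x,i)+c_i/|X_i|$ works, because

$$\sum_{x'\in X_i}(t-d(x,x'))\ge c_i-\sum_{x'\in X_i}d(i,x')=f_i .$$

Summing over $x$ gives the upper bound.

For the lower bound, let $t=\sigma(x)$ with witness $i$, and suppose that $d(x,F^*)>3t$. Opening $i$ would save each $x'$ with $d(x,x')\le t$ more than $2(t-d(x,x'))$. The total saving would exceed $f_i$, contradicting optimality. So $d(x,F^*)\le3\sigma(x)$. □

Let $b=\lceil n^{1/\ell}\rceil$. Try $k=1,b,b^2,\dots$ while $k<n$. For each value, run Steps 1 and 2 of **Auction-FL** with $M=96$. Use one further pass to compute $\hat\Sigma=\sum_{j\in D}w_j\tilde\sigma(j)$, and accept if $\hat\Sigma\ge L/8$. Lemma 2 with $\tau=1/48$ shows that, except with probability $2n^{-5}$,

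$$\Sigma-L/48\le\hat\Sigma\le2(\Sigma+L/48).$$

If $k_{\mathrm{OPT}}\le k<n$, then $\mathrm{service}(F^*)\ge1$, and Lemma 7 gives $L\le2\,\mathrm{service}(F^*)\le6\Sigma$. So the test accepts. Conversely, acceptance implies $\Sigma\ge L/24$, and hence $L\le48\,\mathrm{OPT}$. By (4), $\mathrm{OPT}_{|Z|}=O(\mathrm{OPT})$.

At the first acceptance, run **Auction-FL** afresh with $k=|Z|$ and $M=1$. If no test accepts, run it with $k=n$ and $M=1$; in that case $n\le bk_{\mathrm{OPT}}$. Every value of $k$ used is $\tilde O(bk_{\mathrm{OPT}})$. There are at most $\ell$ tests of four passes each, followed by five passes. The failure probability is at most $(4\ell+7)n^{-4}\le1/n$. □

## 4 Lower bounds for ratios below $\alpha_*$

**Theorem 11.** *For every $\epsilon\in(0,\alpha_*-1)$ there are constants $k_0$ and $c>0$ with the following property. For every sufficiently large $n$, there is an $n$-point metric with nonzero distances in $\{1,2,3\}$ on which every $\ell$ pass randomized $(\alpha_*-\epsilon)$-approximation algorithm with success probability at least $2/3$ needs $cn/\ell$ bits of memory.*

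*The bound applies both to finding a solution and to estimating $\mathrm{OPT}$. It holds even if the algorithm knows the metric, has unlimited time, and is promised that the (non-uniform) opening costs are at most $10n$ and satisfy $k_{\mathrm{OPT}}\le\nu(\mathrm{OPT})\le k_0$.*

**Proof.** In $t$-party unique disjointness, the players hold subsets of a universe of size $N$. Either the sets are pairwise disjoint, or they share one common element and are otherwise disjoint. Distinguishing these cases with probability $2/3$ requires $\Omega(N/(t\log t))$ bits of communication [4]. Let $t$ be a large constant, chosen below. Put $N=\lfloor n/t^2\rfloor$ and $Q=n-Nt$.

*The metric.* There are $Nt$ *sites* $v_{a,b}$, for $a\in[N]$ and $b\in[t]$, and $Q$ *demand points*. Each demand point $u$ has labels $\pi_a(u)\in[t]$ for $a\in[N]$. Set $d(u,v_{a,b})=1$ if $\pi_a(u)=b$, and $d(u,v_{a,b})=3$ otherwise. All other distinct pairs are at distance 2. A path of two unit edges joins two points of the same kind, so the triangle inequality holds.

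Call a set of sites *scattered* if their first indices are distinct. Choose the labels independently and uniformly. For a scattered set of $s$ sites, the number of demand points at distance 3 from all of them is binomial with mean $(1-1/t)^sQ$. It falls more than $Q/t$ below its mean with probability at most $e^{-2Q/t^2}$. There are at most $(n+1)^{3t}$ sets of size at most $3t$. For large $n$, we can therefore fix labels so that every scattered set of $s\le3t$ sites leaves at least

$$\big(e^{-s/t}-O(1/t)\big)Q$$

demand points at distance 3.

*The costs.* The players receive sets $I_1,\dots,I_t\subseteq[N-1]$, and player 1 adds $N$ to $I_1$. Player $b$ supplies the sites $v_{a,b}$ for all $a$. Such a site is *cheap*, with cost $f=\lceil(\alpha_*-1)Q/t\rceil$, if $a\in I_b$. Every other point has cost $10n$. Player 1 also supplies the demand points.

The site $v_{N,1}$ is cheap, so $\mathrm{OPT}\le f+3n\le4n$. Hence $\nu(\mathrm{OPT})=O(t)$, and every $\alpha_*$-approximate solution consists of cheap sites.

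*The gap.* If the sets share an element $a$, opening $v_{a,1},\dots,v_{a,t}$ serves every demand point at distance 1. Thus

$$\mathrm{OPT}\le tf+Q+2Nt=(\alpha_*+O(1/t))Q. \tag{5}$$

Now consider a scattered set of $s=\gamma t$ cheap sites. If $\gamma\le3$, its cost is at least

$$\big((\alpha_*-1)\gamma+1+2e^{-\gamma}-O(1/t)\big)Q\ge(\alpha_*^2-O(1/t))Q. \tag{6}$$

The inequality holds because the convex function $(\alpha_*-1)\gamma+1+2e^{-\gamma}$ has its minimum at $\gamma=\alpha_*$, where it equals $\alpha_*^2$. If $\gamma>3$, the cost is at least $(3(\alpha_*-1)+1)Q>\alpha_*^2Q$. So the final bound in (6) holds for every scattered set.

Choose $t$ so large that $\alpha_*-\epsilon$ times the bound in (5) is less than the bound in (6). If the players' sets are disjoint, every set of cheap sites is scattered. If they intersect, no $(\alpha_*-\epsilon)$-approximate solution is scattered. An approximate solution therefore decides the instance. An estimate in $[\mathrm{OPT},(\alpha_*-\epsilon)\mathrm{OPT}]$ decides it as well.

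The players simulate the algorithm by handing on its memory state, at most $t\ell$ times in all. Since $t$ is a constant and $N=\Omega(n)$, the state must have $\Omega(n/\ell)$ bits. □

## 5 Conclusion

With streamed non-uniform opening costs and a given bound $k$ on the size of an optimum solution, the approximation threshold for facility location in small space is $\alpha_*$. Every larger ratio is attainable in a constant number of passes and $\tilde O(k)$ bits. For every smaller ratio there is a constant $k$ at which the product of passes and memory must be linear in $n$.

Three questions remain. First, we have no lower bound showing that the number of passes must grow as $\epsilon\to0$. For streaming submodular maximization the corresponding answer is $\Theta(1/\epsilon)$ [14]; is the same true here? Second, when no bound $k$ is supplied, what is the best ratio attainable in $\tilde O(k_{\mathrm{OPT}})$ bits? Theorem 10(b) gives only a large constant, with logarithmically many passes. Third, what is the threshold when all opening costs are equal?
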